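# Pole Cancellation and Failure Masking in Multi-hop Control Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Multi-hop Control Network (MCN), copies of a signal travel along several scheduled routes and are added with different delays. We ask which plant poles this interference can cancel, and at which frequencies it can make failures hide each other. We consider acyclic SISO networks with nonnegative weights, in which a failure permanently attenuates or removes links. For a given network and pole, we decide the first question in polynomial time in the real-number model. We then define the *skew* of a scheduling as the largest change of delay caused by one detour, and answer both questions exactly for the class of networks of skew at most $\kappa$. The resulting regions do not depend on the size of the network. In particular, skew at most one is necessary and sufficient to exclude cancellation for all controllable sampled single-input plants. Moreover, every failure lowers the gain at all frequencies up to $\pi/(2\kappa)$ radians per frame, and this band is the largest possible for the class.

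## I. Introduction

Wireless control protocols protect a feedback loop by sending data along several routes. Following the framework of [3], D'Innocenzo, Di Benedetto and Serra [1], [2] model such a network as a finite impulse response filter, determined by the graph, the link weights and a periodic scheduling. They stress that links need not be scheduled in the order in which data traverse them, which permits short frames.

The price is that routes acquire different delays, so that the filter has zeros. A failure can move a zero onto a pole of the plant, and no controller can then act on that mode. Similarly, a failure can raise the gain at some frequency, and so compensate the effect of another failure.

In [2], cancellation is excluded by one condition for each pole and each configuration of total link failures, and weights are designed to meet these conditions. As we observe in Section II, the choice of weights gives no protection once links can also be attenuated. On the detection side, [1] and [4] study residual generation for arbitrary failure signals, while [5] and [6] give generic and spectral conditions for discerning topology changes. None of these works locates the modes and frequencies that a *scheduling* protects against all weights and all failures.

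In this paper we locate them. Call two routes adjacent if they differ by a single detour, and suppose that the delays of adjacent routes differ by at most $\kappa\ge1$ frames. For $z\ne0$ put

$$\theta=|\operatorname{Arg}z|,\qquad \Lambda=\max\{|z|,|z|^{-1}\},\qquad c=(\kappa-1)\theta,$$

and define

$$\Omega_\kappa=\{z\neq0:\ \kappa\theta<\pi,\ \ \Lambda\sin^2c\le 2(\cos\theta+\cos c)\},$$

$$\Omega'_\kappa=\Big\{z\neq0:\ \kappa\theta\le\tfrac\pi2,\ \ \Lambda\sin^2c\le\cos\theta+\sqrt{\cos^2\theta-\sin^2c}\Big\}.$$

For acyclic networks with nonnegative weights, we prove that $\Omega_\kappa$ is exactly the set of poles that no network of this class can cancel (Theorem 6). Likewise, $\Omega'_\kappa$ is exactly the set of points at which no attenuation or removal of links can go unnoticed (Theorem 8). For example, a pole with $|z|\ge1$ is safe in all networks of skew two if and only if

$$(\operatorname{Im}z)^2\le4\operatorname{Re}z .$$

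We also give an exact cancellation test for an individual network (Theorem 2).

The closest mathematical result we know is due to Savage and Visontai [7]. Using the compatible polynomials of Chudnovsky and Seymour [8], they prove that the $\mathbf s$-Eulerian polynomials are real-rooted. In our terms, they treat a chain of bundles of parallel links, which has skew at most one. Corollary 7 characterizes all scheduled acyclic graphs that are real-rooted for all weights, and Theorem 6 gives the exact replacement for real-rootedness at each larger skew.

Our proofs borrow two ideas. Induction on the angles between partial sums is a method of Barvinok [9], and invariant regions of Möbius maps underlie the parabola theorem for continued fractions [10]. Related questions include nonvanishing under fixed phases and free moduli [11], the relation between sector stability and edges of Newton polytopes [12], and size-independent zero-free neighborhoods for models of bounded degree [13]. Our work differs in that the regions are exact and degrees are unrestricted. The main difficulty is that weights belong to links, whereas delays belong to pairs of consecutive links. For this reason $|z|$ cannot be absorbed in the weights, and for $\kappa\ge2$ the regions are not sectors.

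## II. Modeling of MCNs and of their failures

A MCN is the cascade of an actuation network $G_{\mathcal R}(z)$, a plant $P_T(z)$ sampled at the frame duration $T$, and a sensing network $G_{\mathcal O}(z)$. As in [1], each link transmits once per frame.

**Definition 1.** A *scheduled graph* $\Gamma=(V,E,\eta)$ is an acyclic graph with a time slot $\eta(e)\in\{1,\dots,\Pi\}$ for each link $e$. Its nodes $v_0,\dots,v_n$ are in topological order, parallel links are allowed, and every node and link lies on a path from $v_0$ to $v_n$. We include in $E$ two auxiliary links with slot $0$: $e_{\rm in}$ entering $v_0$, and $e_{\rm out}$ leaving $v_n$. A *route* is a path from $e_{\rm in}$ to $e_{\rm out}$.

Data received on $e$ and forwarded on $f$ wait for the next frame exactly when $\eta(f)\le\eta(e)$. Put $\delta(e,f)=1$ in this case and $\delta(e,f)=0$ otherwise. The delay $d(\rho)$ of a path is the sum of $\delta$ over its consecutive links. For weights $w\in\mathbb R_{\ge0}^E$, let $w(\rho)$ be the product of the weights on $\rho$. The transfer function of the network is [2, Proposition 1]

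$$G_w(z)=\sum_{\text{routes }\rho}w(\rho)\,z^{-d(\rho)} .$$

The weights of the auxiliary links only contribute a constant factor. All bounds below use only the order of the slots, so they hold for arbitrary real labels $\eta$, including on the auxiliary links.

**Definition 2.** Given positive nominal weights $W$, a *failure* is a vector $w\ne W$ with $0\le w\le W$. A point $z\neq0$ is *blockable* in $\Gamma$ if $G_w(z)=0$ for some $w\ge0$ that gives positive weight to at least one route.

Attenuation describes, for instance, the mean response when link $e$ independently loses packets with probability $p_e$ and lost data are replaced by zero: then $w_e=(1-p_e)W_e$.

Requiring $w\le W$ would not change the blockable points. Indeed, multiplying the weight of each link $(v_i,v_j)$ by $\varepsilon^{j-i}$ multiplies $G_w$ by $\varepsilon^n$. Blockability therefore depends on the graph and the scheduling alone.

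Its meaning for control is given by [2, Theorem 1 and Corollary 2]. Suppose that the sampled plant is controllable and observable, that it has no zero at the origin, and that both networks retain a route. Then the MCN is controllable if and only if $G_{\mathcal R}$ vanishes at no pole of $P_T$. It is observable if and only if the same holds for $G_{\mathcal O}$.

**Definition 3.** Two routes are *adjacent* if they coincide up to a node, then follow distinct branches with no common interior node, and coincide again from the node where the branches meet. The *skew* $\kappa(\Gamma)$ is the largest difference between the delays of adjacent routes. It is $0$ if there is only one route.

Deleting links does not increase the skew. A long network can have small skew even though its fastest and slowest routes have very different delays.

Let the *cut* $C_j$ consist of the links from $\{v_0,\dots,v_{j-1}\}$ to $\{v_j,\dots,v_n\}$, with $C_0=\{e_{\rm in}\}$ and $C_{n+1}=\{e_{\rm out}\}$. Each route contains exactly one link of each cut. The cut $C_{j+1}$ arises from $C_j$ by replacing the incoming links $\operatorname{in}(v_j)$ by the outgoing links $\operatorname{out}(v_j)$.

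Let $e\neq f$ lie in one cut. A *fork* for $(e,f)$ is a pair of paths from $e_{\rm in}$, ending with $e$ and $f$, that coincide up to some node and do not both leave any later node. Let $D(e,f)$ be the maximum, over forks, of the delay of the first path minus that of the second. For distinct $f,f'\in\operatorname{out}(v_j)$ and $\ell\in C_j\cap C_{j+1}$, removing the links that leave $v_j$ gives

$$\begin{aligned}D(f,\ell)&=\max_e\,[D(e,\ell)+\delta(e,f)],\\ D(\ell,f)&=\max_e\,[D(\ell,e)-\delta(e,f)],\\ D(f,f')&=\max_e\,[\delta(e,f)-\delta(e,f')],\end{aligned}\tag{1}$$

where $e$ ranges over $\operatorname{in}(v_j)$. A pair of adjacent routes is a fork followed by a common continuation. Hence, if there is more than one route,

$$\kappa(\Gamma)=\max\,[D(e,e')+\delta(e,f)-\delta(e',f)],\tag{2}$$

where the maximum is over nodes $v$, distinct $e,e'\in\operatorname{in}(v)$, and $f\in\operatorname{out}(v)$. In particular, the skew is computable in polynomial time.

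## III. Cancellation and masking on MCNs

Fix $z\neq0$. Since $G_w$ has real coefficients, we may conjugate $z$ and assume

$$x:=1/z=\lambda e^{\mathrm i\theta},\qquad 0\le\theta\le\pi .$$

Let $y_e(w)$ be the sum of $w(\rho)x^{d(\rho)}$ over the paths from $e_{\rm in}$ that end with $e$. Then $G_w(z)=y_{e_{\rm out}}$, and

$$y_f=w_f\sum_{e\in\operatorname{in}(v)}x^{\delta(e,f)}y_e\qquad\text{for } f\in\operatorname{out}(v).\tag{3}$$

Multiplying $w_e$ by a nonnegative number multiplies $y_e$ by that number, and changes no other signal in a cut containing $e$. We call this *rescaling*.

A link $e$ is *fed* if some path in the sum $y_e$ has positive weight. The weights that feed $e$ form a convex set $\mathcal W_e$, which contains all positive weights. We call $e$ *regular* if $y_e\ne0$ throughout $\mathcal W_e$.

The point $z$ is blockable if and only if some link is not regular. One direction follows by considering $e_{\rm out}$. For the other, suppose that $e$ is fed and $y_e=0$. Switch off the other links of a cut containing $e$, and beyond that cut give positive weight to just one continuation of $e$. A route survives, and $G_w(z)=0$.

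For a regular link, convexity allows us to choose a continuous argument $\varphi_e$ of $y_e$ on $\mathcal W_e$. For regular links $e,f$ in one cut we define the interval

$$I(e,f)=\{\varphi_e(w)-\varphi_f(w):\ w\in\mathcal W_e\cap\mathcal W_f\}.$$

The next lemma shows that these intervals can be propagated through a node without any loss.

**Lemma 1.** *Let the links of $C_j$ be regular, and let $v=v_j$.*

*(a) A link $f\in\operatorname{out}(v)$ is regular if and only if there are numbers $a_{ef}\equiv\delta(e,f)\theta \pmod{2\pi}$ such that*

$$I(e,e')+a_{ef}-a_{e'f}\subset(-\pi,\pi)\qquad\text{for all }e,e'\in\operatorname{in}(v).\tag{4}$$

*Suppose that such numbers are given for every $f\in\operatorname{out}(v)$. Then the arguments $\varphi_f$ can be chosen so that (b) and (c) hold.*

*(b) For $\ell\in C_j\cap C_{j+1}$,*

$$I(f,\ell)=\operatorname{conv}\bigcup_{e\in\operatorname{in}(v)}\big(I(e,\ell)+a_{ef}\big).$$

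*(c) Let $f,f'\in\operatorname{out}(v)$ with $\eta(f)\le\eta(f')$. Put*

$$A=\{e\in\operatorname{in}(v):\eta(f)\le\eta(e)<\eta(f')\},\qquad B=\operatorname{in}(v)\setminus A.$$

*Then $a_{ef}-a_{ef'}$ has a constant value $\alpha$ on $A$ and a constant value $\beta$ on $B$. If $A$ is empty then $I(f,f')=\{\beta\}$, and if $B$ is empty then $I(f,f')=\{\alpha\}$. Otherwise $I(f,f')$ is the set of values of*

$$\beta+\operatorname{Arg}\big(1+\lambda te^{\mathrm i(\varphi+\alpha-\beta)}\big)-\operatorname{Arg}\big(1+te^{\mathrm i\varphi}\big)\tag{5}$$

*for $t\in[0,\infty]$ and $\varphi$ in*

$$J=\operatorname{conv}\bigcup_{e\in A,\,e'\in B}\big(I(e,e')+a_{ef'}-a_{e'f'}\big).$$

*Proof.* (a) (**necessity**) Let $f$ be regular. At unit weights, the convex hull of the terms of (3) does not contain $0$, since otherwise rescaling would cancel the sum. The terms therefore lie in an open half-plane. Choose the $a_{ef}$ so that, at unit weights, the numbers $\varphi_e+a_{ef}$ differ pairwise by less than $\pi$. If (4) failed, one of its intervals would contain $\pi$ or $-\pi$. Two terms would then have opposite directions for some weights. Rescaling them and switching off the others would contradict regularity.

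(**sufficiency**) By (4), the arguments $\varphi_e+a_{ef}$ of the fed terms span an interval of length less than $\pi$. Their sum is nonzero and has exactly one argument in that interval, which we take as $\varphi_f$. For any fed $e$ it equals $\varphi_e+a_{ef}+\operatorname{Arg}\big(y_f/(x^{\delta(e,f)}y_e)\big)$, with the last term in $(-\pi,\pi)$. Hence it is continuous.

(b) The choice of $\varphi_f$ gives one inclusion. Switching off all incoming links but $e$ shows that the interval $I(f,\ell)$ contains $I(e,\ell)+a_{ef}$, which gives the other.

(c) The difference $\delta(e,f)-\delta(e,f')$ is $1$ on $A$ and $0$ on $B$. If $e,e'$ are in the same class, then $a_{ef}-a_{e'f}$ and $a_{ef'}-a_{e'f'}$ are congruent modulo $2\pi$. Both translate $I(e,e')$ into $(-\pi,\pi)$, so they are equal. This proves constancy.

Let $Y_A,Y_B$ be the sums of $x^{\delta(e,f')}y_e$ over the two classes, so that

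$$y_{f'}=w_{f'}(Y_B+Y_A),\qquad y_f=w_f(Y_B+xY_A).$$

If only $B$ contains fed links, then $\varphi_f-\varphi_{f'}=\beta$. If only $A$ does, the difference is $\alpha$. These are the values of (5) at $t=0$ and $t=\infty$.

Otherwise choose arguments $\psi_A,\psi_B$ of $Y_A,Y_B$ as in (a), using the offsets $a_{ef'}$. Then $\varphi_f-\varphi_{f'}$ equals (5) with $\varphi=\psi_A-\psi_B$ and $t=|Y_A/Y_B|$. The reasoning in (b) shows that $\varphi$ ranges exactly over $J$. Rescaling all links of $A$ by a common factor gives every $t>0$ without changing $\varphi$. ∎

We apply the lemma first to a given graph, then to all graphs of bounded skew, and finally to failures in both networks of a MCN.

### A. $\Gamma$ given

We count arithmetic operations, comparisons, square roots and evaluations of trigonometric functions and arguments at unit cost.

**Theorem 2.** *Given a scheduled graph $\Gamma$ and $z\ne0$, one can decide whether $z$ is blockable with $O(|E|^4)$ operations on real numbers.*

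*Proof.* Start from $I(e_{\rm in},e_{\rm in})=\{0\}$ and apply Lemma 1 to $v_0,\dots,v_n$. By induction all intervals are compact, since (5) is continuous on $[0,\infty]\times J$. We store their endpoints.

To test (4) for $f$, fix one offset $a_{e_0f}$. The conditions involving $e_0$ leave at most one choice for each other offset, and it remains to check all pairs. The point $z$ is blockable exactly when one of these tests fails.

The update (b) is immediate. The function (5) is harmonic in $te^{\mathrm i\varphi}$, so its extrema are attained with $\varphi$ an endpoint of $J$. On each of these two rays it is, up to a constant, an argument of a quadratic polynomial $K(t)$. Its critical points solve $\operatorname{Im}(K'\overline K)=0$. This equation has degree at most two, because the cubic coefficient of $K'\overline K$ is real. If the equation holds identically, the function is constant on the ray. It therefore suffices to compare the critical values with those at $t=0,\infty$.

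A node with $p$ incoming and $q$ outgoing links costs $O(p^2q^2+pq|E|)$ operations. Summing over nodes gives the bound. ∎

Allowing attenuation is what makes the problem tractable. With fixed weights and total failures only, it contains Subset Sum. Take parallel routes of delay $d$ and weights $a_1,\dots,a_m$, and one route of delay $d+2$ and weight $b$. A nonempty set of these routes vanishes at $z=\mathrm i$ exactly when it consists of the last route and of routes whose weights add up to $b$.

### B. $\Gamma$ of bounded skew

Fix an integer $\kappa\ge1$. Until Theorem 6 we assume $\theta>0$ and $\kappa\theta<\pi$. Recall that $c=(\kappa-1)\theta$, and put

$$g(u)=\sqrt{\sin u\,\sin(u+\theta)},\qquad H(\chi)=g(\chi)+g(\chi+c),\qquad \chi^*=\frac{\pi-\kappa\theta}{2}.$$

On $[0,\pi-\theta]$ the function $g$ is concave, being a geometric mean of nonnegative concave functions, and $g(\pi-\theta-u)=g(u)$. Thus $H$ is concave on $[0,2\chi^*]$ and symmetric about $\chi^*$. In particular, $H$ is nondecreasing on $[0,\chi^*]$.

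From $2g(u)^2=\cos\theta-\cos(\theta+2u)$ we obtain

$$H(\chi^*)^2=2(\cos\theta+\cos c).\tag{6}$$

If $\kappa\theta\le\pi/2$ and $\chi^\circ=\pi/4-\kappa\theta/2$, we obtain in the same way

$$H(\chi^\circ)^2=\cos\theta+\sqrt{\cos^2\theta-\sin^2c}.\tag{7}$$

The delays from one incoming link to two outgoing links differ by at most one frame. Nevertheless, the phases of the two outgoing signals can differ by more than $\theta$. The next lemma determines when an excess of at most $\chi$ is preserved by a node.

**Lemma 3.** *Let $0\le\chi\le\chi^*$. On the sector $S=\{r:-\kappa\theta-\chi\le\operatorname{Arg}r\le c+\chi\}$ define*

$$F(r)=\operatorname{Arg}(1+xr)-\operatorname{Arg}(1+r),$$

*extended by $F(0)=0$ and $F(\infty)=\theta$.*

*(a) If $\sqrt\Lambda\sin c\le H(\chi)$, then $-\chi\le F\le\theta+\chi$ on $S$.*

*(b) If $\sqrt\lambda\sin c>H(\chi)$, then $F(r)>\theta+\chi$ for some $r$ with $\operatorname{Arg}r=c+\chi$.*

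*Proof.* The arguments of $r$ and $xr$ have modulus at most $\kappa\theta+\chi<\pi$. Hence $F$ is harmonic inside $S$ and continuous on its closure in the Riemann sphere.

Let $r=te^{\mathrm i(c+\chi)}$ and $s=\sin(\kappa\theta+2\chi)\ge0$. The number $F(r)$ is an argument of $K=(1+xr)(1+\bar r)$. Expanding $K$ gives

$$|K|\sin(\theta+\chi-F)=\sin(\theta+\chi)+t(s-\lambda\sin c)+\lambda t^2\sin\chi,\tag{8}$$

$$|K|\sin(F+\chi)=\sin\chi+t(\lambda s-\sin c)+\lambda t^2\sin(\theta+\chi).\tag{9}$$

The right side of (8) is nonnegative for all $t\ge0$ if and only if

$$\lambda\sin c-s\le2\sqrt\lambda\,g(\chi).$$

Solve this quadratic inequality for $\sqrt\lambda$, using the identity $g(\chi)^2+s\sin c=g(\chi+c)^2$. It is equivalent to $\sqrt\lambda\sin c\le H(\chi)$; when $\sin c=0$, both inequalities hold trivially. Likewise, (9) is nonnegative for all $t\ge0$ if and only if $\lambda^{-1/2}\sin c\le H(\chi)$.

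(a) Both (8) and (9) are nonnegative. As $0<\theta+2\chi\le\pi$, this places $F$ in $[-\chi,\theta+\chi]$ modulo $2\pi$. By continuity from $F(0)=0$, it lies in that interval along the whole ray. The map $r\mapsto1/(xr)$ exchanges the boundary rays of $S$ and replaces $F$ by $\theta-F$, so the bounds also hold on the other ray. The maximum principle completes the proof.

(b) For some $t$, (8) is negative. On the ray we have $F\ge-(c+\chi)$, and hence $\theta+\chi-F\le\kappa\theta+2\chi\le\pi$. A negative sine therefore forces $F>\theta+\chi$. ∎

We now extend this bound from one node to the whole network.

**Lemma 4.** *Let $\kappa(\Gamma)\le\kappa$, $0\le\chi\le\chi^*$ and $\sqrt\Lambda\sin c\le H(\chi)$. Then every link is regular. Moreover, the arguments can be chosen so that distinct fed links of any cut satisfy*

$$\varphi_e-\varphi_f\le\theta D(e,f)+\chi.\tag{10}$$

*Proof.* We use induction on the cut, starting from $\varphi_{e_{\rm in}}=0$. At the next node take $a_{ef}=\delta(e,f)\theta$. By (10) and (2), applied to $(e,e')$ and to $(e',e)$,

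$$I(e,e')+a_{ef}-a_{e'f}\subset[-\kappa\theta-\chi,\ \kappa\theta+\chi]\subset(-\pi,\pi).\tag{11}$$

The outgoing links are regular by Lemma 1(a). For a new link and an old one, (10) follows in both orders from Lemma 1(b) and (1).

For two new links $f,f'$ we use Lemma 1(c), with $\alpha=\theta$ and $\beta=0$. If $A$ or $B$ is empty, then $\varphi_f-\varphi_{f'}=\theta D(f,f')=-\theta D(f',f)$. Otherwise $D(f,f')=1$ and $D(f',f)=0$. By (11), applied to $f'$ and to $f$, both $J$ and $J+\theta$ lie in $[-\kappa\theta-\chi,\kappa\theta+\chi]$. Thus $J\subset[-\kappa\theta-\chi,c+\chi]$, and Lemma 3(a) gives $I(f,f')\subset[-\chi,\theta+\chi]$. This is (10) in both orders. ∎

When the hypothesis of Lemma 4 fails, a long network can accumulate phase excess. This happens even under a restrictive radio model. Call a scheduling *simple* if it has four slots and no node uses two links in the same slot.

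**Lemma 5.** *Let $0\le\bar\chi\le\chi^*$ and $\sqrt\Lambda\sin c>H(\bar\chi)$. There is $\varepsilon>0$ with the following property. For each $\chi\in[0,\bar\chi+\varepsilon]$ there are a simply scheduled graph of skew at most $\kappa$, two links $e_0,e_1$, and nonnegative weights on the other links, such that*

$$G_w(z)=w_{e_0}X_0+w_{e_1}X_1,\tag{12}$$

*where $X_0,X_1\ne0$ and $X_1/X_0$ has argument $\pm(\kappa\theta+2\chi)$.*

*Proof.* Take $N$ stages in series, each made of two disjoint branches labeled $b=0,1$. A route is then a word $b_1\dots b_N$. Give the links of branch $b$ the slots

$$p_b,\ \ 1,2,\ \dots,\ 1,2,\ \ 1+2b,$$

where the pair $1,2$ occurs at least once. If $(p_0,p_1)=(4,2)$, the node between stages $i$ and $i+1$ contributes the delay $b_ib_{i+1}$. If $(p_0,p_1)=(2,4)$, it contributes $b_i-b_ib_{i+1}$. Each additional pair $1,2$ adds one frame to its branch. Hence, for either sign, there is a simple scheduling with

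$$d(b)=\text{const}\pm\Big((\kappa-2)\sum_{i\le N}b_i+\sum_{i<N}b_ib_{i+1}\Big).\tag{13}$$

Adjacent routes differ in one letter, so their delays differ by $|\kappa-2|$, $\kappa-1$ or $\kappa$. The skew is therefore at most $\kappa$. Up to conjugation and a nonzero factor, changing the sign in (13) replaces $x$ by $1/\bar x$. We may thus assume $\lambda=\Lambda$ and take the plus sign.

Put the weight $w_i(b)$ on the first link of branch $b$ of stage $i$, and weight one on its other links. For $b_{m+1}\in\{0,1\}$ define

$$Z_m(b_{m+1})=\sum_{b_1,\dots,b_m}\ \prod_{i=1}^m w_i(b_i)\,x^{(\kappa-2)b_i+b_ib_{i+1}} .$$

Call $\chi\ge0$ *attainable* if, for some $m$ and some weights, $Z_m(0)$ and $Z_m(1)$ are nonzero and $Z_m(1)/Z_m(0)$ has argument $\theta+\chi$. Taking $m=1$ and $w_1(0)=0$ shows that $0$ is attainable.

Let $\chi\le\bar\chi$ be attainable. Adding a stage gives

$$\frac{Z_{m+1}(1)}{Z_{m+1}(0)}=\frac{1+xr}{1+r},\qquad r=\frac{w_{m+1}(1)}{w_{m+1}(0)}\,x^{\kappa-2}\,\frac{Z_m(1)}{Z_m(0)} .$$

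Here $r$ has argument $c+\chi$ and any prescribed modulus in $[0,\infty]$, and both new sums are nonzero. Since $F(\infty)=\theta$, every point of $[0,h(\chi)]$ is attainable, where

$$h(\chi)=\max_{t\in[0,\infty]}F\big(te^{\mathrm i(c+\chi)}\big)-\theta .$$

The function $h$ is continuous on $[0,\bar\chi]$. Since $H$ is nondecreasing, Lemma 3(b) gives $h(\chi)>\chi$ on this interval. By compactness, $h(\chi)\ge\chi+\varepsilon$ for some $\varepsilon>0$. After finitely many steps, all of $[0,\bar\chi+\varepsilon]$ is attainable.

Finally, suppose that $m$ stages attain $\chi$. Take $N=2m+1$, and repeat their weights in reverse order on the last $m$ stages. By the symmetry of (13), $G_w(z)$ is a power of $x$ times

$$w_{m+1}(0)\,Z_m(0)^2+w_{m+1}(1)\,x^{\kappa-2}Z_m(1)^2 .$$

The ratio of the two coefficients has argument $(\kappa-2)\theta+2(\theta+\chi)=\kappa\theta+2\chi$. ∎

We will also use two or three parallel paths with prescribed differences of delay. These have a simple scheduling too: take distinct first slots in $\{2,3,4\}$, distinct last slots in $\{1,3,4\}$, and repeat the pair $1,2$ in between.

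**Theorem 6.** *Let $\kappa\ge1$ and $z\ne0$. The point $z$ is blockable in no scheduled graph of skew at most $\kappa$ if and only if $z\in\Omega_\kappa$. The same holds if only simple schedulings are considered.*

*Proof.* Positive real points belong to $\Omega_\kappa$ and are never blockable, so let $\theta>0$.

(**sufficiency**) By (6), Lemma 4 applies with $\chi=\chi^*$. Hence all links are regular.

(**necessity**) Suppose first that $\kappa\theta\ge\pi$, and let $k\le\kappa$ be the least integer with $k\theta\ge\pi$. The angular gaps between $1$, $x^{k-1}$ and $x^k$ are at most $\pi$, so their convex hull contains $0$. Three parallel paths with relative delays $0,k-1,k$ therefore block $z$.

Suppose now that $\kappa\theta<\pi$ and $z\notin\Omega_\kappa$. By (6), Lemma 5 applies with $\chi=\bar\chi=\chi^*$. Then $X_1/X_0$ is negative, and suitable positive weights cancel (12). ∎

For $\kappa=2$ the condition reads $\Lambda\sin^2\theta\le4\cos\theta$, which is the parabola of the Introduction. On the unit circle it becomes $\theta\le\arccos(\sqrt5-2)\approx76.3^\circ$.

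The loss relative to the sector $\kappa\theta<\pi$ comes from nodes that receive between two of their transmissions. If each node transmits in a single slot, the set $A$ of Lemma 1 is always empty. The proof of Lemma 4 then works with $\chi=0$ and without Lemma 3, and the whole sector is safe.

The case $\kappa=1$ gives a design rule that requires no knowledge of the plant.

**Corollary 7.** *For a scheduled graph $\Gamma$, the following are equivalent:*

1. *$\kappa(\Gamma)\le1$;*
2. *every blockable point is real and negative;*
3. *for every real single-input continuous-time plant whose sampled model is controllable, no sampled pole is blockable.*

*If they fail, an unstable second-order plant violates condition 3.*

*Proof.* Since $\Omega_1=\mathbb C\setminus(-\infty,0]$, condition 1 implies condition 2.

Let $A^c$ be the state matrix of the plant. A negative eigenvalue of $e^{A^cT}$ comes from a nonreal eigenvalue of $A^c$, and hence also from its conjugate. It has geometric multiplicity at least two, which excludes controllability from one input. Thus condition 2 implies condition 3.

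Finally, let $k=\kappa(\Gamma)\ge2$. Keep only two adjacent routes whose delays differ by $k$. Then $G_w(z)=z^{-d}(a+bz^{-k})$ with arbitrary $a,b>0$, so $2e^{\pm\mathrm i\pi/k}$ are blockable. They are the sampled poles of a controllable plant with eigenvalues $(\ln2\pm\mathrm i\pi/k)/T$. Being distinct and different from $1$, they leave the sampled model controllable. ∎

To recover [7, Theorem 1.1], consider a chain of bundles of parallel links. For fixed neighbors $e,f$, the sum $\delta(e,\ell)+\delta(\ell,f)$ equals $\delta(e,f)$ or $\delta(e,f)+1$ for every link $\ell$ between them. The skew is therefore at most one. Label the $i$-th bundle by $0,1/s_i,\dots,(s_i-1)/s_i$. At unit weights, $G_w$ is the $\mathbf s$-Eulerian polynomial times a power of $z$.

### C. $G_{\mathcal R}$ and $G_{\mathcal O}$ of bounded skew

We now allow failures in both networks. A failure is *masked at $z$* if it leaves the product $G_{\mathcal R}(z)G_{\mathcal O}(z)$ unchanged. When $P_T(z)$ is finite and nonzero, this means that the input-output response of the MCN at $z$ is unchanged.

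**Theorem 8.** *Let $\kappa\ge1$ and $z\ne0$. Consider the MCNs whose two graphs have positive nominal weights and skew at most $\kappa$. No failure of any such MCN is masked at $z$ if and only if $z\in\Omega'_\kappa$.*

*For $z\in\Omega'_\kappa$, every failure strictly decreases $|G_{\mathcal R}(z)G_{\mathcal O}(z)|$. For $z\notin\Omega'_\kappa$, there is such a MCN, with simple schedulings, in which the removal of one link from each graph is masked.*

*Proof.* The case $\theta=0$ is immediate, so let $\theta>0$.

(**sufficiency**) Consider one of the graphs, with positive weights. By (7), Lemma 4 applies with $\chi=\chi^\circ$. It also applies to the reversed graph with labels $-\eta$, which has the same delays and the same skew. We mark the quantities of the reversed graph by a tilde.

The routes through a link $e$ contribute to $G_w(z)$ the amount

$$R_e=y_e\tilde y_e/w_e\neq0 .$$

Let $e\neq f$ lie in one cut. A fork for $(e,f)$ and a reversed fork for $(e,f)$ lie on opposite sides of the cut, and together they form two adjacent routes. Hence $D(e,f)+\tilde D(e,f)\le\kappa$. By (10),

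$$\big|(\varphi_e+\tilde\varphi_e)-(\varphi_f+\tilde\varphi_f)\big|\le\kappa\theta+2\chi^\circ=\frac\pi2,$$

so that $\operatorname{Re}(R_e\overline{R_f})\ge0$. Since $G_w(z)$ is the sum of the $R_f$ over the cut,

$$w_e\,\frac{\partial|G_w(z)|^2}{\partial w_e}=2\operatorname{Re}\big(R_e\overline{G_w(z)}\big)\ge2|R_e|^2>0 .$$

On the segment from the nominal to the faulty weights, all weights are positive except possibly at the faulty endpoint. The modulus therefore strictly decreases in each graph affected by the failure. Both nominal values are nonzero, so the modulus of the product strictly decreases.

(**necessity**) We first find a simply scheduled graph of skew at most $\kappa$ that satisfies (12), with $X_1/X_0$ of argument $\pm\gamma$ for some $\gamma\in(\pi/2,\pi]$.

If $\kappa\theta>\pi/2$, let $k\le\kappa$ be the least integer with $k\theta>\pi/2$. Then $k\theta\le\pi$, and two parallel paths whose delays differ by $k$ suffice. If $\kappa\theta\le\pi/2$, then (7) allows us to apply Lemma 5 with $\bar\chi=\chi^\circ$ and $\chi$ slightly larger than $\chi^\circ$. Exchanging $e_0$ and $e_1$ if necessary, we assume that the argument is $+\gamma$.

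Use this graph for both networks, and put $a=-2\cos\gamma>0$. In the first network, choose the two weights so that the term of $e_1$ is $ae^{\mathrm i\gamma}$ times that of $e_0$, and let $e_1$ be removed. In the second, choose them so that the term of $e_0$ is $ae^{-\mathrm i\gamma}$ times that of $e_1$, and let $e_0$ be removed. The nominal product divided by the faulty product is

$$(1+ae^{\mathrm i\gamma})(1+ae^{-\mathrm i\gamma})=1+2a\cos\gamma+a^2=1 .$$

Finally, delete the links that lie on no route of positive nominal weight. This makes all nominal weights positive, preserves the transfer functions, and does not increase the skew. ∎

If $\kappa\theta\le\pi/2$, then $\sin^2c\le\sin c\le\cos\theta$. Hence $\Omega'_\kappa$ meets the unit circle exactly in the arc $\theta\le\pi/(2\kappa)$. Take any frequency

$$0\le\omega\le\frac{\pi}{2\kappa T}$$

at which the plant has neither a pole nor a zero. The exact gain of the MCN at this one frequency reveals whether a failure has occurred, however many links of the two networks are involved. No higher frequency up to the Nyquist frequency has this property for the whole class.

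This is consistent with the impossibility result of [1] for two multi-hop networks. That result concerns the isolation of arbitrary failure signals, while Theorem 8 concerns the detection of permanent attenuations. It would be interesting to have an exact masking test for an individual network, analogous to Theorem 2; we do not give one here.
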